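\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hd}[1]{\par\vspace{0.15cm}\noindent\textbf{#1}:}

\begin{document}
\title{Total Market Power in Convex Hull Pricing\\ under Load Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex hull pricing minimizes the uplift in a non-convex electricity market, but generators can manipulate both the price and their uplift. We bound this market power for arbitrary non-convex costs, capacities and ownership, when bids are submitted before the load is known. The bound applies to the \emph{sum} of all firms' gains from strategic bidding. For $n$ comparable, separately owned generators, a fixed number of products, and load uncertainty proportional to the market size, this sum is $O(\log n)$. For one product it is $O(1)$, whereas marginal pricing with make-whole payments can leave $\Omega(n)$. The general bound is tight up to an additive logarithmic term and a factor depending on the number of products. It also bounds the expected extra cost of paying Vickrey--Clarke--Groves prices. Finally, we show that every equilibrium of the bidding game is nearly efficient.
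\end{abstract}

\section{Introduction}

Start-up costs and operating limits make electricity markets non-convex, so a uniform price usually cannot support the least-cost dispatch. Convex hull pricing (CHP) compensates each generator for its lost opportunity, and selects the price that minimizes this uplift \cite{HR,GHP,Schiro}. Both the price and the uplift are computed from bids. The case for CHP therefore depends on how much can be gained by manipulating them.

Sun and Wu \cite{SW} study this question for one period, a known load and equal capacities. They find that a generator which misreports its variable cost can raise its profit exactly to its Vickrey--Clarke--Groves (VCG) rent, and they propose the gain as a market power index. Heterogeneous capacities and networks are left for future work. In such markets, a small generator may be crucial for fitting the commitments to the load, and many generators may be crucial at once. The classical bound on the uplift \cite{Starr,AE} only limits each of their gains to a constant. Summed over the generators, this is of the order of the whole market.

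Several results point toward a better answer. Chao \cite{Chao} obtains incentive compatibility of convexified pricing in a large-market limit. Milgrom and Watt \cite{MW} obtain asymptotic incentive compatibility for a markup mechanism that gives up exact efficiency, and Azevedo and Budish \cite{AB} give a general criterion for identically distributed reports. Simulations indicate that CHP discourages self-commitment \cite{BE}. The use of quantity uncertainty to prove that equilibria are efficient goes back to Swinkels \cite{Swinkels}. It is developed by Feldman \emph{et al.} \cite{Feldman}, and by Cole and Tao \cite{CT} for Walrasian auctions with gross substitutes. We are not aware of an earlier bound, sublinear in the market size, on the total market power in an arbitrary finite CHP market.

In this paper, we prove such a bound. Section II sets up the model. Section III shows that the VCG rent of \cite{SW} remains an approximate ceiling on expected strategic profits. Section IV bounds the total market power, shows that the bound is nearly sharp, and treats equilibria. Section V concludes. The proofs are in the Appendix.

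\section{Convex Hull Pricing: The General Model}

The market has $n$ generators and $d$ products. A product is any system-wide requirement, such as the energy in one period, a reserve, or a line limit. The load is a vector $y\in\R^d$, and $|\cdot|$ is the Euclidean norm.

A \emph{cost function of size $G_i>0$} is a lower semicontinuous function $f_i:\R^d\to\R\cup\{+\infty\}$ that is finite somewhere and infinite for $|g|>G_i$. This covers start-up costs, minimum outputs, ramp limits and minimum up times. True costs are nonnegative with $f_i(0)=0$, but our lemmas hold for all cost functions. In \cite{SW}, $d=1$, the sizes are equal, and
\begin{equation}\label{eq:sw}
f_i(g)=s_i\,I(g>0)+v_i\,g,\qquad 0\le g\le G_i .
\end{equation}

The operator values any imbalance through a convex $L$-Lipschitz function $f_0:\R^d\to\R$, which represents penalty prices or elastic demand. For example, $f_0(g)=Lg^+$ describes load shedding at price $L$ with free disposal. Without a set $A$ of generators, the system cost is
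\begin{equation}\label{eq:primal}
c^A(y)\coloneqq\min\Big\{\sum_{i\notin A}f_i(g_i)\ \Big|\ \sum_{i\notin A}g_i=y\Big\}.
\end{equation}
Sums over $i\notin A$ always include $i=0$, and we drop the superscript when $A=\emptyset$. For a set $S$ of generators, we write $g_S=\sum_{i\in S}g_i$, and likewise for other quantities.

Let $\pi_i(p)=\sup_g\{p\cdot g-f_i(g)\}$. The largest convex function below $c^A$ is
\begin{equation}\label{eq:dual}
\bar c^A(y)=\max_p\Big\{p\cdot y-\sum_{i\notin A}\pi_i(p)\Big\}.
\end{equation}
The CHP price $p^A(y)$ is a maximizer in \eqref{eq:dual}, that is, a subgradient of $\bar c^A$. It satisfies $|p^A(y)|\le L$ and is unique for almost every $y$ \cite[Thms.~23.5 and 25.5]{Rock}. Ties in price or dispatch may be broken by any measurable rule.

A generator dispatched at $g_i$ receives $p\cdot g_i$ and the uplift
\begin{equation}\label{eq:loc}
\ell_i(p,g_i)\coloneqq\pi_i(p)-p\cdot g_i+f_i(g_i)\ge0 .
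\end{equation}
At the CHP price and an optimal dispatch, the total uplift, including the operator's term $\ell_0$, equals
\[
U^A(y)\coloneqq c^A(y)-\bar c^A(y).
\]
Put $G=\max_iG_i$ and $\Gamma=\sqrt d\,LG$. The following form of the Shapley--Folkman--Starr bound is classical \cite{Starr,AE}.

\hd{Lemma 1} For all $A$ and $y$, we have $0\le U^A(y)\le\Gamma$.
\vspace{0.15cm}

As in the supply function literature \cite{KM}, bids are submitted before the random load $Y$ is realized.

\hd{Assumption 1} The load has a density $\rho$, and there is $\sigma>0$ such that $\rho_r(y)\coloneqq\inf_{|h|\le r}\rho(y+h)$ satisfies
\[
\int\rho_r(y)\,dy\ge1-r/\sigma\qquad\text{for all }r>0 .
\]

The parameter $\sigma$ measures the load uncertainty. A uniform load on an interval of length $2\sigma$ qualifies. So does a Gaussian load with covariance $d\sigma^2I$, for which $\int\rho_r$ decreases in $r$ at a rate of at most $\int|\nabla\rho|\le1/\sigma$. The assumption is preserved by mixtures, and hence by adding any independent random vector to the load.

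\section{Strategic Behavior under Uncertain Load}

A \emph{firm}, or coalition, is a set $S$ of generators. Its capacity is $K_S=\sum_{i\in S}G_i$. For each $i\in S$, it may bid any cost function $\tilde f_i$ of size $G_i$. Thus it may misreport every cost component, withhold capacity, self-schedule, or invent operating constraints. We mark all quantities computed from the bids with a tilde. The firm's true profit is
\begin{equation}\label{eq:profit}
\tilde P_S=\sum_{i\in S}\big[\tilde\pi_i(\tilde p)+\tilde f_i(\tilde g_i)-f_i(\tilde g_i)\big].
\end{equation}
If all bids are truthful, this is $P_S=\pi_S(p(Y))$. Following \cite{SW}, we keep the other firms truthful and define
\begin{align*}
M(S)&\coloneqq\sup_{(\tilde f_i)_{i\in S}}\E\big[\tilde P_S-P_S\big],\\
V(S)&\coloneqq\E\big[c^S(Y)-c(Y)-P_S\big].
\end{align*}
Here $M(S)\ge0$ is the market power index, and $V(S)$ is the expected amount by which the firm's VCG payment exceeds its CHP payment. For a single generator in the model of \cite{SW}, the two coincide. To compare them in general, we first show that the entry of a firm can do little harm, whatever it bids.

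\hd{Lemma 2} Let $S$ submit arbitrary bids. Then
\begin{equation}\label{eq:entryU}
\E\,\tilde U(Y)\le\E\,U^S(Y)+\Gamma K_S/\sigma .
\end{equation}
Moreover, if $\phi$ is continuous on $\{|p|\le L\}$ with values in an interval of length $a$, then
\begin{equation}\label{eq:entryP}
\big|\E\,\phi(\tilde p(Y))-\E\,\phi(p^S(Y))\big|\le aK_S/\sigma .
\end{equation}

\hd{Theorem 1} For every firm $S$,
\[
M(S)\le V(S)+\frac{\Gamma K_S}{\sigma},\qquad
V(S)\le\underbrace{\frac{2LK_S^2}{\sigma}}_{\text{Effect on Price}}+\underbrace{\E\big[U^S(Y)-U(Y)\big]}_{\text{Effect on Uplift}} .
\]

\hd{Remark} For coalitions, the VCG rent need not be attainable even in the model of \cite{SW}. Take four generators with unit capacity, no start-up costs and variable costs $0,0,1,3/2$, and a load of $2$. The first two can jointly earn at most $2$, while $c^{\{1,2\}}-c=5/2$. Hence the two-generator identity stated without derivation in \cite{SW} can fail. We do not use it.

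\section{Total Market Power}

Let $S_1,\dots,S_m$ be any partition of the generators into firms. Write
\[
K_j=K_{S_j},\qquad K=\sum_jK_j,\qquad H=\sum_jK_j^2,
\]
so that $H/K^2$ is the Herfindahl index of capacity. Set
\[
\Lambda=\begin{cases}10,&d=1,\\ 4+e\,d\ln\big(4(d+1)n^3\big),&d\ge2.\end{cases}
\]
Our main result is the following.

\hd{Theorem 2} For all costs and every load satisfying Assumption 1,
\begin{align}
\sum_{j=1}^mM(S_j)&\le\frac{2LH}{\sigma}+\Gamma\Big(\frac{2K}{\sigma}+\Lambda\Big),\label{eq:mainM}\\
\sum_{j=1}^m|V(S_j)|&\le\frac{2LH}{\sigma}+\Gamma\Big(\frac{3K}{\sigma}+\Lambda\Big).\label{eq:mainV}
\end{align}

Suppose that $d$, $L$ and $G$ are fixed, that the generators are separately owned, and that $\sigma$ is a fixed fraction of $K$. Then the market power of all generators together is $O(\log n)$, and it is bounded when $d=1$. No generator needs to resemble any other.

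Inequality \eqref{eq:mainV} concerns the VCG mechanism, which makes truthful bidding a dominant strategy. A standard objection to it in non-convex markets is its revenue deficiency \cite{Hobbs}. In the regime above, its expected payments exceed those of CHP by only $O(\log n)$ in total.

By Theorem 1, it remains to add up the effects on uplift. A single such effect can be of order $\Gamma$. Moreover, supermodularity, which \cite{SW} uses to compare individual and joint indices, is not available in general markets \cite{KK}. The key step is that the effects nevertheless have a small sum.

\hd{Lemma 3} $\displaystyle\sum_{j=1}^m\E\big[U^{S_j}(Y)-U(Y)\big]\le\Gamma\,(K/\sigma+\Lambda)$.
\vspace{0.15cm}

Removing a firm \emph{together with the load it serves} never raises the uplift. We therefore need the residual load to be distributed almost like $Y$. This can only fail if many different loads leave the same residual load. Since the residual load determines the optimal dispatch of all other firms, the Loomis--Whitney inequality \cite{LW} shows that this happens for few firms. We borrow the combination of lexicographic selection and a projection inequality from the sumset bound of Gyarmati, Matolcsi and Ruzsa \cite{GMR}.

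The next theorem gives a lower bound for every profile of capacities and ownership.

\hd{Theorem 3} Fix $d$, $L$, the sizes $G_i$, the firms, and $\sigma\ge\frac12\max_jK_j$. Let $M^*$ be the supremum of $\sum_jM(S_j)$ over all markets with these parameters. Then
\[
M^*\ge\frac1{36}\cdot\frac{L(H+GK)}{\sigma}.
\]
This holds even if the costs have the form \eqref{eq:sw} and only variable costs are misreported. Consequently, $M^*=\Theta\big(L(H+GK)/\sigma\big)$ if $d=1$ and $\sigma\le K$, and also if $d$ is fixed and $\sigma\le K/\ln(2n)$.
\vspace{0.15cm}

Theorem 2 depends on both the pricing rule and the timing. Under the locational marginal price (LMP) scheme with make-whole payments, the price is the marginal cost of load with the commitment held fixed. Each committed generator receives the larger of its energy revenue and its bid cost.

\hd{Fact 1} There are markets with $d=L=G_i=1$, costs \eqref{eq:sw}, $n\to\infty$ separately owned generators and $\sigma=\Theta(n)$ that have the following properties.

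1) In the first family, LMP with make-whole payments leaves total market power at least $(n-6)/576$. Under CHP, the total is at most $18$.

2) In the second family, the expected total under CHP is at least $n/16$ if a manipulating generator sees the load before bidding. These manipulations do not change the price.
\vspace{0.15cm}

Finally, we let all firms act strategically at once. The true costs and the bids may have any joint distribution, provided that Assumption 1 holds conditionally on them. We only require that no firm would gain in expectation by always bidding its true costs instead. This includes all Nash, Bayes--Nash and coarse correlated equilibria.

\hd{Theorem 4} In every such equilibrium,
\[
\E\Big[\sum_{i=0}^nf_i(\tilde g_i)-c(Y)\Big]\le\E\sum_{i=0}^n\ell_i(\tilde p,\tilde g_i)\le\Gamma+\frac{4LH}{\sigma}.
\]

The middle term is computed from the \emph{true} costs. Thus the guarantee of Lemma 1 survives strategic bidding, up to a Herfindahl term. In the regime discussed after Theorem 2, the efficiency loss is bounded independently of $n$. The proof uses a deviation to truthful bidding, as in \cite{CT,Feldman}, and Lemma 2 removes the need for gross substitutes in \cite{CT}.

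\section{Concluding Remarks}

Under load uncertainty, the total market power in CHP is governed by ownership concentration and by the size of the largest generator, however non-convex the costs are. The same quantities bound the gap between CHP and VCG payments. These results need bounded prices, bids of bounded size, and uncertainty in every product. They are worst-case bounds and may be numerically conservative when $d$ or $L$ is large. We have not determined the best dependence on $d$, nor whether the logarithm in $\Lambda$ is necessary for $d\ge2$.

\section*{Appendix}

\subsection{Rounding and Shifting}

Call a cost function \emph{discrete} if it is finite at only finitely many outputs. For $\epsilon>0$, let $[g]$ round each coordinate of $g$ toward zero to a multiple of $\epsilon$, and put
\[
f_i^\epsilon(w)=\inf\{f_i(g)\mid[g]=w\}.
\]
This is a discrete cost function of size $G_i$. The rounding errors can be assigned to the imbalance, and $f_0$ is $L$-Lipschitz. Hence, rounding any of $f_1,\dots,f_n$ changes each $c^A$ by at most $nL\sqrt d\,\epsilon$, uniformly in $y$. The same bound follows for $\bar c^A$, and twice this bound for $U^A$.

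We use Assumption 1 only through the next lemma.

\hd{Lemma 4} Let $T:\R^d\to\R^d$ be a Borel map that is injective on a Borel set $D$. Suppose that $T(y)-y$ takes finitely many values, each of norm at most $r$. If a Borel function $\psi$ has values in an interval of length $a$, then
\[
\big|\E\,\psi(T(Y))-\E\,\psi(Y)\big|\le a\big(r/\sigma+\Pr\{Y\notin D\}\big).
\]

\hd{Proof} We may assume $0\le\psi\le1$ and $a=1$. The map $T$ translates finitely many pieces of $D$ onto disjoint sets. Therefore,
\begin{align*}
\E\,\psi(Y)&\ge\int_D\psi(T(y))\,\rho(T(y))\,dy\ge\int_D\psi(T(y))\,\rho_r(y)\,dy\\
&\ge\E\,\psi(T(Y))-\int(\rho-\rho_r)-\Pr\{Y\notin D\}.
\end{align*}
The last integral is at most $r/\sigma$. Applying this to $1-\psi$ gives the other direction. \hfill$\blacksquare$

\subsection{Proof of Lemma 1}

The lower bound is immediate. For the upper bound, we may take $A=\emptyset$ and, by rounding, discrete costs. Let $\hat c(y)$ be the minimum of
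\[
f_0\Big(y-\sum_{i\ge1}\E\xi_i\Big)+\sum_{i\ge1}\E f_i(\xi_i)
\]
over the distributions of random feasible outputs $\xi_i$. The function $\hat c$ is convex and at most $c$, so $\hat c\le\bar c$.

Fix $\sum_i\E\xi_i$ at an optimal value. What remains is a linear program in the probabilities with $n+d$ equality constraints. A basic optimal solution has at most $n+d$ positive entries, so at most $d$ of the $\xi_i$ are not deterministic. Draw them independently. Then $\E|\sum_i(\xi_i-\E\xi_i)|^2\le dG^2$, and the resulting dispatch has expected cost at most $\hat c(y)+L\sqrt d\,G$. Hence $c(y)\le\bar c(y)+\Gamma$. \hfill$\blacksquare$

\subsection{Proof of Lemma 2}

First suppose that the bids of $S$ are discrete. For $i\in S$, let $z_i(p)$ be the first maximizer of $p\cdot g-\tilde f_i(g)$ in some fixed order. Let $D$ be the set where $\bar c^S$ is differentiable. It has full measure. Define
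\[
T(w)=w+z_S(p^S(w))\quad\text{for }w\in D,
\]
and $T(w)=w$ elsewhere.

Fix $w\in D$ and write $p=p^S(w)$. With $S$ present and load $T(w)$, the pricing objective is
\[
q\mapsto\Big[q\cdot w-\sum_{i\notin S}\pi_i(q)\Big]+\sum_{i\in S}\big[q\cdot z_i(p)-\tilde\pi_i(q)\big].
\]
The first bracket is maximized only at $q=p$. The last sum is at most $b\coloneqq\sum_{i\in S}\tilde f_i(z_i(p))$, with equality at $q=p$. Hence $p$ is the unique price at load $T(w)$, and the optimal value is $\bar c^S(w)+b$. Dispatching each $i\in S$ at $z_i(p)$ also gives $\tilde c(T(w))\le c^S(w)+b$. Thus
\[
\tilde p(T(w))=p^S(w),\qquad\tilde U(T(w))\le U^S(w).
\]
The first identity gives $w=T(w)-z_S(\tilde p(T(w)))$, so $T$ is injective on $D$. Lemma 4 with $r=K_S$, applied to $\psi=\tilde U$ and to $\psi=\phi\circ\tilde p$, proves \eqref{eq:entryU} and \eqref{eq:entryP}.

For general bids, round them and let $\epsilon\to0$. The total uplifts and the convex hulls converge uniformly. The prices converge wherever the limiting convex hull is differentiable \cite[Thm.~24.5]{Rock}, hence almost surely. Dominated convergence completes the proof. \hfill$\blacksquare$

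\subsection{Proof of Theorem 1}

Fix the bids of $S$ and a load $y$. By \eqref{eq:primal},
\[
\tilde c(y)=\sum_{i\in S}\tilde f_i(\tilde g_i)+c^S(y-\tilde g_S),\qquad
c(y)\le\sum_{i\in S}f_i(\tilde g_i)+c^S(y-\tilde g_S).
\]
Hence \eqref{eq:profit} gives $\tilde P_S\le\tilde c(y)+\tilde\pi_S(\tilde p)-c(y)$. By \eqref{eq:dual},
\[
\tilde c(y)+\tilde\pi_S(\tilde p)=\tilde U(y)+\tilde p\cdot y-\sum_{i\notin S}\pi_i(\tilde p)\le\tilde U(y)+\bar c^S(y).
\]
Together, these yield
\[
\tilde P_S\le c^S(y)-c(y)+\tilde U(y)-U^S(y).
\]
Taking expectations and using \eqref{eq:entryU} proves the first claim.

Evaluating the pricing objective of the full market at $p^S(y)$ gives $\bar c(y)\ge\bar c^S(y)-\pi_S(p^S(y))$. Hence
\[
V(S)\le\E\big[U^S(Y)-U(Y)\big]+\E\big[\pi_S(p^S(Y))-\pi_S(p(Y))\big].
\]
The function $\pi_S$ is $K_S$-Lipschitz, so its values on $\{|p|\le L\}$ lie in an interval of length $2LK_S$. Applying \eqref{eq:entryP} to truthful bids proves the second claim. \hfill$\blacksquare$

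\subsection{Proof of Lemma 3 for $d\ge2$}

\emph{Step 1: Rounding.} Round all costs with $\epsilon=G/n^2$. Each $U^A$ changes by at most $2\Gamma/n$, so the sum in Lemma 3 changes by at most $4\Gamma$. This accounts for the term $4$ in $\Lambda$. From now on, all generator outputs lie in $\epsilon\Z^d$.

Order the feasible outputs of each generator. Let $(g_1(y),\dots,g_n(y))$ be the lexicographically first optimal dispatch, and let $g_0(y)$ be its imbalance. Define the residual loads
\[
T_j(y)=y-g_{S_j}(y).
\]
The outputs $g_i(y)$, $i\notin S_j$, form the lexicographically first optimal dispatch for the load $T_j(y)$ in the market without $S_j$. Otherwise, replacing them would give a cheaper dispatch for $y$, or an equally cheap and earlier one. In particular,
\begin{equation}\label{eq:determine}
T_j(y)\text{ determines }g_i(y)\text{ for every }i\notin S_j .
\end{equation}
With $b=\sum_{i\in S_j}f_i(g_i(y))$, it also follows that $c(y)=c^{S_j}(T_j(y))+b$. Since $\pi_{S_j}(p)\ge p\cdot g_{S_j}(y)-b$ for all $p$, Eq.~\eqref{eq:dual} gives $\bar c(y)\le\bar c^{S_j}(T_j(y))+b$. Therefore,
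\begin{equation}\label{eq:exit}
U^{S_j}(T_j(y))\le U(y).
\end{equation}

\emph{Step 2: Counting.} We claim that every nonempty finite set $D\subset\R^d$ satisfies
\begin{equation}\label{eq:count}
\sum_{j=1}^m\big(\#D-\#T_j(D)\big)\le\#D\,\ln\#D .
\end{equation}
The Loomis--Whitney inequality \cite{LW} states that a finite set $X$ of $(m+1)$-tuples satisfies $(\#X)^m\le\prod_{j=0}^m\#X_j$, where $X_j$ is obtained by deleting coordinate $j$. Apply it to
\[
X=\big\{\big(g_0(y),g_{S_1}(y),\dots,g_{S_m}(y)\big)\mid y\in D\big\}.
\]
The coordinates sum to $y$, so $\#X=\#D$ and $\#X_0\le\#D$. By \eqref{eq:determine}, $\#X_j\le\#T_j(D)$ for $j\ge1$. Thus
\[
\sum_{j=1}^m\ln\frac{\#D}{\#T_j(D)}\le\ln\#D,
\]
and \eqref{eq:count} follows from $1-t\le\ln(1/t)$.

\emph{Step 3: Averaging.} Two loads with the same image under $T_j$ differ by a vector in $\epsilon\Z^d$ of norm at most $2nG=k\epsilon$, where $k=2n^3$. Each fiber of $T_j$ is therefore finite. Choose as its representative a point with the largest value of $\rho$, breaking ties lexicographically. Let $F_j$ be the Borel set of loads that are not representatives. Then $T_j$ is injective outside $F_j$.

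Consider the grids
\[
Q_0=\epsilon\{1,\dots,2dk\}^d,\qquad Q=\epsilon\{1-k,\dots,2dk+k\}^d .
\]
They satisfy $\#Q=(4(d+1)n^3)^d$ and $\#Q/\#Q_0=(1+1/d)^d\le e$. For $x\in\R^d$ and $t>0$, let
\[
D=\{y\in x+Q\mid\rho(y)>t\}.
\]
If $y\in D\cap F_j\cap(x+Q_0)$, its representative lies in $x+Q$ and has density above $t$. It therefore lies in $D\setminus F_j$. Deleting all such $y$ from $D$ leaves $T_j(D)$ unchanged, so there are at most $\#D-\#T_j(D)$ of them. By \eqref{eq:count},
\[
\sum_{j=1}^m\#\big(D\cap F_j\cap(x+Q_0)\big)\le\#D\,\ln\#Q .
\]
Integration over $t$ gives
\[
\sum_{j=1}^m\sum_{h\in Q_0}\rho(x+h)\,I(x+h\in F_j)\le\ln\#Q\,\sum_{h\in Q}\rho(x+h).
\]
Integrating over $x$ and dividing by $\#Q_0$, we obtain
\begin{equation}\label{eq:collide}
\sum_{j=1}^m\Pr\{Y\in F_j\}\le e\ln\#Q=\Lambda-4 .
\end{equation}

\emph{Step 4: Conclusion.} Lemmas 1 and 4 and Eq.~\eqref{eq:exit} give
\[
\E\,U^{S_j}(Y)\le\E\,U(Y)+\Gamma\big(K_j/\sigma+\Pr\{Y\in F_j\}\big).
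\]
Sum over $j$, apply \eqref{eq:collide}, and add the rounding error $4\Gamma$. \hfill$\blacksquare$

\subsection{Proof of Lemma 3 for $d=1$}

The claim is preserved under uniform limits of the functions $c^A$. We may thus assume that the costs are discrete. After an arbitrarily small perturbation of their values, at each price at most one generator has several profit-maximizing outputs. For $i\ge1$, let $z_i(p)$ be the largest such output. Take $p(y)$ to be the right derivative of $\bar c$, and define
\[
T_j(y)=y-z_{S_j}(p(y)).
\]
The function $z_{S_j}(p(y))$ is nondecreasing and has finitely many values. Hence $T_j$ has slope one and only downward jumps, so it maps $\R$ onto $\R$. Its right inverse $w\mapsto\min\{y\mid T_j(y)=w\}$ is injective and meets the conditions of Lemma 4 with $r=K_j$. Taking $\psi=U^{S_j}\circ T_j$ gives
\[
\E\,U^{S_j}(Y)\le\E\,U^{S_j}(T_j(Y))+\Gamma K_j/\sigma .
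\]
Since $\Gamma=LG$, it suffices to show for each fixed $y$ that
\begin{equation}\label{eq:pack}
\sum_{j=1}^m\delta_j\le5G,\qquad\text{where }\ \delta_j\coloneqq\frac{\big[U^{S_j}(T_j(y))-U(y)\big]^+}{2L}.
\end{equation}
Note that $\delta_j\le G/2$ by Lemma 1.

Write $p=p(y)$ and $z_i=z_i(p)$. Optimality in \eqref{eq:dual} gives $y\in\sum_{i=0}^n\partial\pi_i(p)$ \cite[Thm.~23.8]{Rock}. At most one of the sets with $i\ge1$ differs from $\{z_i\}$. As $f_0$ is convex, there is therefore $z_0$ with $\ell_0(p,z_0)=0$ and $|y-\sum_{i=0}^nz_i|\le2G$.

Let $(g_i)$ be an optimal dispatch, and put $a_i=g_i-z_i$. Cut $a_0$ into equal pieces of absolute value at most $2G$. Call these pieces and the generators \emph{items}, where generator $i$ has weight $a_i$. Every weight, and also the sum of all weights, has absolute value at most $2G$.

We claim that every set $W$ of items containing $S_j$ has total weight $a_W$ with
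\begin{equation}\label{eq:sep}
|a_W|\ge\delta_j .
\end{equation}
To see this, reset each generator $i\in W$ to $z_i$. The imbalance becomes $g_0-\lambda a_0+a_W$, where $\lambda\in[0,1]$ is the fraction of the pieces lying in $W$. The function $\ell_0(p,\cdot)$ is convex, nonnegative, $2L$-Lipschitz, and zero at $z_0$. It therefore rises by at most $2L|a_W|$. No other term $\ell_i$ rises. The participants outside $S_j$ now serve $T_j(y)$, so by \eqref{eq:primal}--\eqref{eq:loc} the sum of their terms $\ell_i$ is at least $U^{S_j}(T_j(y))$. Hence $U^{S_j}(T_j(y))\le U(y)+2L|a_W|$, which is \eqref{eq:sep}.

Number the firms with $a_{S_j}\ge0$ as $1,\dots,k$, with $\delta_1\ge\dots\ge\delta_k$, and put $\alpha_j=\sum_{l<j}a_{S_l}$. List all items outside these firms in any order, and let $0=\beta_0,\beta_1,\dots,\beta_r$ be the partial sums of their weights. Since $\alpha_j+\beta_r\le2G$, there is a first index $t_j$ with
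\[
w_j\coloneqq\alpha_j+\beta_{t_j}\le2G .
\]
The indices $t_j$ are nondecreasing. Also $w_j\ge0$: either $t_j=0$, or the preceding value exceeds $2G$.

For $j<l$, the difference $w_l-w_j$ is the weight of a set of items containing $S_j$. By \eqref{eq:sep}, $|w_l-w_j|\ge\delta_j\ge\delta_l$. The open intervals of length $\delta_j$ centered at $w_j$ are thus disjoint, and they lie in $[-G/4,\,9G/4]$. It follows that $\sum_{j\le k}\delta_j\le5G/2$. Reversing all signs gives the same bound for the other firms. This proves \eqref{eq:pack}. \hfill$\blacksquare$

\subsection{Proof of Theorem 2}

Theorem 1 and Lemma 3 give
\[
\sum_jV(S_j)\le2LH/\sigma+\Gamma(K/\sigma+\Lambda).
\]
The first inequality of Theorem 1 now yields \eqref{eq:mainM}. Since $M(S_j)\ge0$, it also yields $V(S_j)\ge-\Gamma K_j/\sigma$. Hence $|V(S_j)|\le V(S_j)+2\Gamma K_j/\sigma$, and \eqref{eq:mainV} follows. \hfill$\blacksquare$

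\subsection{Proof of Theorem 3}

Let $d=1$ and $f_0(g)=Lg^+$. We use two markets. In each, a firm with zero true costs bids a variable cost $v\in(0,L)$ for all its generators, and we let $v\uparrow L$. By \eqref{eq:profit}, it earns at least $v$ times its output.

In the first market, all costs are zero and $Y$ is uniform on $[K-2\sigma,K]$. Truthful profits are zero. The deviating firm $S_j$ produces $(Y-K+K_j)^+$, whose mean is $K_j^2/(4\sigma)$. Hence $\sum_jM(S_j)\ge LH/(4\sigma)$.

In the second market, one generator of size $G$ has start-up cost $LG/2$, and all other costs are zero. The load is uniform on $[K-G/2-2\sigma,\,K-G/2]$. The truthful price is $L/2$ if $Y>K-G$ and zero if $Y<K-G$. Consider a firm with $K_j\le G/4$. It does not own the costly generator, and its expected truthful profit is $LGK_j/(8\sigma)$.

Put $t=Y-(K-G-K_j)$. Since $2\sigma\ge G$, the range of $t$ contains $(0,G/2)$. If the firm deviates and $t$ is in this interval, starting the costly generator is more expensive than shedding $t$. That generator stays off, and the firm produces $\min(t,K_j)$. Therefore,
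\[
M(S_j)\ge\frac L{2\sigma}\Big(\frac{GK_j}2-\frac{K_j^2}2\Big)-\frac{LGK_j}{8\sigma}\ge\frac{LGK_j}{16\sigma}.
\]
With $B=G\sum_{j:K_j\le G/4}K_j$, the total in this market is at least $LB/(16\sigma)$.

Since $GK\le B+4H$, we have $H+GK\le5H+B\le36\max\{H/4,\,B/16\}$. This proves the lower bound for $d=1$.

For $d\ge2$, use these markets with any $\sigma'>\sigma$ in the first coordinate. Let $f_0$ ignore the other coordinates, and let their loads be independent and uniform on long intervals. Assumption 1 holds with parameter $\sigma$ once the intervals are long enough. Now let $\sigma'\downarrow\sigma$. The matching upper bounds follow from \eqref{eq:mainM}. \hfill$\blacksquare$

\subsection{Proof of Fact 1}

In both families, $f_0(g)=g^+$ and all variable costs are zero.

1) Let $n=6j$ and $s_i=i/(2n)$, and let $Y$ be uniform on $[0,n]$. Then $\sigma=n/2$, and the bound \eqref{eq:mainM} equals $18$.

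At the load $k-1+t$, with $k$ an integer and $0<t<1$, the $k-1$ cheapest generators run. If $t>s_k$, the next one starts and the LMP is $0$. If $t<s_k$, load is shed and the LMP is $1$. The truthful profit of generator $i$, integrated over $t$, is thus $(1-s_i)s_k$ for $k>i$ and zero otherwise.

Let a generator $i<j$ bid a start-up cost strictly between $s_j$ and $s_{j+1}$. Its profit stays nonnegative, so it loses at most $s_j$ for each $k\in\{i+1,\dots,j\}$. For each $k>j$, the commitment and the price are unchanged, and its integrated make-whole payment rises by at least $(s_j-s_i)(1-s_k)\ge(j-i)/(4n)$. Its expected gain is at least
\[
\frac1n\Big[\frac{(n-j)(j-i)}{4n}-\frac{(j-i)j}{2n}\Big]=\frac{j-i}{8n}.
\]
The sum over $i<j$ is $(n-6)/576$.

2) Let $n=2k\ge4$. Half of the generators have $s_i=0$ and half have $s_i=1/2$. Let $Y$ be uniform on $(k,2k-1)$. For a generator $i$ with zero cost and $w\in[k-1,2k-1]$,
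\[
c^{\{i\}}(w)=\tfrac12(w-k+1)+\tfrac12\operatorname{dist}(w,\Z),\qquad
\bar c^{\{i\}}(w)=\tfrac12(w-k+1).
\]
The price is therefore $1/2$ for every bid of $i$ with outputs in $[0,1]$, and its truthful profit is $1/2$.

Knowing $y$, the generator picks $z\in[0,1)$ with $y-z\in\Z+\frac12$. It offers only the output $z$ at cost zero and the output $1$ at cost
\[
b=c^{\{i\}}(y-z)-c^{\{i\}}(y-1)-\eta,\qquad\eta>0 .
\]
It is dispatched at $1$ and is paid at least $b+z/2=\frac34-\frac12\operatorname{dist}(y,\Z)-\eta$. As $\eta\downarrow0$, this guarantees a gain of $\frac14-\frac12\operatorname{dist}(y,\Z)$, whose mean is $1/8$. There are $n/2$ such generators. \hfill$\blacksquare$

\subsection{Proof of Theorem 4}

Let $p'$ be the price when firm $S_j$ bids truthfully and the others keep their equilibrium bids. The equilibrium condition gives $\E\tilde P_{S_j}\ge\E\,\pi_{S_j}(p')$.

Condition on all costs and bids. The prices $p'$ and $\tilde p$ both arise from adding $S_j$ to the same market of rival bids. Two applications of \eqref{eq:entryP}, with $\phi=\pi_{S_j}$ and $a=2LK_j$, therefore give
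\[
\E\big[\pi_{S_j}(\tilde p)-\tilde P_{S_j}\big]\le4LK_j^2/\sigma .
\]
By \eqref{eq:loc} and \eqref{eq:profit},
\[
\sum_{i=0}^n\ell_i(\tilde p,\tilde g_i)=\tilde U(Y)+\sum_{j=1}^m\big[\pi_{S_j}(\tilde p)-\tilde P_{S_j}\big].
\]
Lemma 1, applied to the bids, proves the second inequality of the theorem. For the first, \eqref{eq:dual} gives
\[
\sum_{i=0}^n\ell_i(\tilde p,\tilde g_i)=\sum_{i=0}^nf_i(\tilde g_i)-\Big[\tilde p\cdot Y-\sum_{i=0}^n\pi_i(\tilde p)\Big]\ge\sum_{i=0}^nf_i(\tilde g_i)-\bar c(Y),
\]
and $\bar c(Y)\le c(Y)$. \hfill$\blacksquare$

\end{document}
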